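# One Triangle Suffices: A Short Convergence Proof for Federated Average with Snapshot

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Average with Snapshot (FAST) inserts uniformly sampled rounds into a training process whose client participation is otherwise arbitrary. The proof of its main theorem, a non-convex convergence bound, treats the two kinds of rounds separately and imports two lemmas. We give a short proof that imports none. Once the round, the client and the local step are drawn at random, the theorem becomes the law of cosines for one triangle of random vectors. One correction to the statement is unavoidable. Its hypothesis uses three quantities defined as maxima over rounds, and a two-client example shows that the theorem is false with that definition. We use means instead, which is exactly what the original argument requires, and obtain the stated bound on the whole stated range of learning rates, with smaller constants. The same setup proves the strongly convex theorem for random snapshots with no correction.

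## 1 Introduction

In Federated Learning (FL), a server trains a model by averaging updates from the clients that take part in each round (McMahan et al., 2017). If the server cannot control who takes part, the average is biased. FAST (Li et al., 2025) responds by enforcing uniform sampling in a fraction $q$ of the rounds, called snapshots. Its main theorem bounds the average squared gradient norm whenever $q$ exceeds a threshold.

The original proof derives one descent inequality for snapshots and another for arbitrary rounds, then merges them. The threshold appears at the end, as a device for discarding four leftover terms. This raises the following question:

> **(Q1)**: Is there one short argument that covers both kinds of rounds and explains the threshold on $q$?

We give such an argument. Our contributions are as follows:

- We show that the printed threshold, defined through maxima, does not imply the claimed bound (Proposition 1). The literal statement therefore has no proof.
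- We prove the theorem with means in place of maxima (Theorem 1). The assumptions, the learning rates and the conclusion are unchanged. The threshold becomes a lower bound on the length of one side of a triangle.
- We derive the strongly convex theorem, with its original constants, from the same single lemma (Theorem 2).

Table 1: Comparison of Proofs of the Non-convex Bound.

| | Original proof | This paper |
|---|---|---|
| Descent computations | One per kind of round | One |
| Imported FL lemmas | Two | None |
| Client drift | Imported recursion over local steps | One scalar inequality |
| Range of $LK\eta_c$ covered (stated: up to $1/8$) | Up to $1/(2\sqrt{30})$ | Up to $1/8$ |
| Constants in the three error terms | $4,\ 4,\ 120-60q$ | $16/7,\ 24/7,\ 64/7$ |

Throughout, "the source" is the manuscript *FAST: Federated Average with Snapshot Unleashes Arbitrary Client Participation*. Our comments concern that text. We have not compared it with the wording of the conference version (Li et al., 2025).

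## 2 Related Work

**Analyses of FedAvg.** The source takes its drift bound from Reddi et al. (2021) and its separation of mean and variance from Karimireddy et al. (2020). Wang et al. (2020) instead bound the drift by a small multiple of itself and rearrange, and Jhunjhunwala et al. (2022) follow their analysis. Our Lemma 1 uses that idea. Giving unselected clients virtual trajectories is also standard. Wang et al. (2026) use it in an eight-lemma analysis of uniform sampling under weaker assumptions.

**Biased Client Participation.** Wang & Ji (2022) treat general participation patterns through nested recurrences. SAFARI (Yang et al., 2024) precedes FAST in mixing two kinds of rounds, with server-side steps in the role of snapshots. Shifted quadratics are the usual illustration of participation bias (see, e.g., Xiang et al., 2026). Our counterexample uses them, and its point is that they pass the printed threshold.

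**Comparison of Related Work.** We know of no proof of the FAST theorems other than their authors'. Our tools are classical. The random round comes from Ghadimi & Lan (2013), and the law of cosines is used in biased SGD (Ajalloeian & Stich, 2020) and in the source itself. What we add is the observation that the threshold is a single inequality between mean-square norms. Every estimate is then needed only once, on average over rounds, clients and local steps. This removes the second descent computation, the recursion over local steps and the final merging.

## 3 The Impact of the Snapshot Threshold

We first fix the model, and then examine the printed theorem.

### 3.1 Federated Learning and FAST

**Problem Formulation.** The objective is $F=\frac1M\sum_{i=1}^M F_i$ on $\mathbb R^d$, with minimizer $x^*$. The initial point $x_0$ is fixed, and $\zeta=F(x_0)-F(x^*)$.

**FAST Algorithm.** Each round $r\in\{0,\dots,R-1\}$ is a snapshot ($r\in\mathcal T_u$) or an arbitrary round ($r\in\mathcal T_a$). In a snapshot, the cohort $S_r$ is a fresh uniform sample of $m$ clients. Otherwise, it is any set of $n$ clients. The updates are

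$$x^i_{r,0}=x_r,\qquad x^i_{r,k+1}=x^i_{r,k}-\eta_c\nabla F_i(x^i_{r,k},\xi^i_{r,k})\quad(0\le k<K),\qquad x_{r+1}=\frac1{|S_r|}\sum_{i\in S_r}x^i_{r,K}.$$

The kind of round and an arbitrary cohort may depend on the past. As usual, the data samples are fresh, and independent across clients and of the cohort. Like the source, we define $x^i_{r,k}$ for unselected clients too.

Let $q=\mathbb E|\mathcal T_u|/R$. This covers both schedules in the source. The *periodic* schedule takes a snapshot when $I$ divides $r$, with $q=1/I$ and $R$ a multiple of $I$. The *random* schedule takes one with probability $q$, independently of the past. We abbreviate

$$\gamma=K\eta_c,\qquad h=LK\eta_c,\qquad s=\frac qm+\frac{1-q}n,\qquad \tau^2=\frac{s\sigma^2}{K},$$

where $L$ and $\sigma$ come from the source's assumptions:

**Assumption 1 (Smoothness)** *Every $\nabla F_i$, and hence $\nabla F$, is $L$-Lipschitz.*

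**Assumption 2 (Noise)** *$\mathbb E\nabla F_i(x,\xi)=\nabla F_i(x)$ and $\mathbb E\|\nabla F_i(x,\xi)-\nabla F_i(x)\|^2\le\sigma^2$ for all $i$ and $x$.*

**Assumption 3 (Dissimilarity)** *$\|\nabla F_i(x)-\nabla F(x)\|\le\sigma_G$ for all $i$ and $x$.*

### 3.2 The Impact of Taking Maxima

**The Printed Statement.** For a set $C$ of clients, let $U_r(C)=\frac1{|C|}\sum_{i\in C}\sum_{k<K}\nabla F_i(x^i_{r,k})$. The source defines

$$G_1=\max_{r\in\mathcal T_u}\|U_r([M])\|^2,\qquad G_2=\max_{r\in\mathcal T_a}\|U_r(S_r)\|^2,\qquad G_3=\max_{r\in\mathcal T_u}\|U_r(S_r)\|^2.$$

Put

$$N=2K^2\sigma_G^2-(1-2h)G_2,\qquad D=G_1-2hG_3+N.$$

Its Theorem 1 asserts that, if $h\le\min\{1/8,s/5\}$ and $q\ge N/D$, then

$$\frac1R\sum_{r=1}^R\mathbb E\|\nabla F(x_r)\|^2\le\mathcal B:=\frac{4\zeta}{KR\eta_c}+4sL\eta_c\sigma^2+(120-60q)L^2K^2\eta_c^2\sigma_G^2.\tag{1}$$

The source obtains the quotient by solving $qD\ge N$ for $q$, tacitly taking $D>0$.

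**Proposition 1** *For each of the two schedules, there is an instance satisfying Assumptions 1–3 and $h\le\min\{1/8,s/5\}$ for which (1) fails, although $D>0$ and $q>N/D$ on every trajectory where the maxima are defined.*

**Observations.** The failure has a specific cause. To reach its inequality (24), the source replaces sums of squared norms by their maxima. Two of these sums have negative coefficients, so the replacement goes in the wrong direction. One large early gradient can then satisfy the threshold for an arbitrarily long run. The quantities that actually occur in that step are the means

$$\bar G_1=\frac{\mathbb E\sum_{r\in\mathcal T_u}\|U_r([M])\|^2}{qR},\quad \bar G_2=\frac{\mathbb E\sum_{r\in\mathcal T_a}\|U_r(S_r)\|^2}{(1-q)R},\quad \bar G_3=\frac{\mathbb E\sum_{r\in\mathcal T_u}\|U_r(S_r)\|^2}{qR},$$

with $0/0=0$. Let $\bar N$ and $\bar D$ be $N$ and $D$ evaluated at these means. The four discarded terms have total expectation $-2(q\bar D-\bar N)/K^2$. So their total is nonpositive in expectation exactly when

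$$q\bar D\ge\bar N.\tag{2}$$

For $\bar D>0$, this is the printed formula $q\ge\bar N/\bar D$. Condition (2) also follows if $qD\ge N$ holds with lower bounds in place of $\bar G_1,\bar G_2$ and an upper bound in place of $\bar G_3$. Our theorem therefore covers that repair as well.

## 4 A Short Analysis of FAST

We describe the argument and then state the results. Complete proofs are in Appendix A.

### 4.1 Proof Description

Pick a round at random. Let $g$ be the true gradient at its start, and let $w$ be the average local gradient, with the snapshot sampling averaged out. In the mean-square norm $\|X\|_{\mathbb E}=(\mathbb E\|X\|^2)^{1/2}$,

$$\|g\|_{\mathbb E}^2=2\,\mathbb E\langle g,w\rangle+\|w-g\|_{\mathbb E}^2-\|w\|_{\mathbb E}^2.\tag{3}$$

The left side is the average that we want to bound. Smoothness controls the first term on the right. Client drift and participation bias control the second. Condition (2) says precisely that the third cancels the unwanted parts of the other two.

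### 4.2 Convergence Analysis

**Theorem 1** (Non-convex Functions). *Under Assumptions 1–3, suppose that $\eta_c\le\min\left\{\frac1{8LK},\frac{nq+m(1-q)}{5mnLK}\right\}$ and that (2) holds. Then*

$$\frac1R\sum_{r=0}^{R}\mathbb E\|\nabla F(x_r)\|^2\le\frac{16}{7}\,\frac{\zeta}{KR\eta_c}+\frac{24}{7}\,sL\eta_c\sigma^2+\frac{64}{7}\,L^2K^2\eta_c^2\sigma_G^2.$$

*In particular, (1) holds.*

Substituting a learning rate gives the source's rates.

**Corollary 1** *If the hypotheses of Theorem 1 hold with $\eta_c=(sKR)^{-1/2}$, the bound is $\mathcal O\big(\sqrt{s/(KR)}+K/(sR)\big)$. For $m=n$ and $R\ge(mK)^3$, it is $\mathcal O(1/\sqrt{mKR})$.*

**Remark 1** The source's proof has two smaller gaps. It uses $h\le1/(2\sqrt{30})$ although the statement allows $h\le1/8$, and it drops a positive term of order $L^2K\eta_c^2\sigma^2$ in its inequality (24). Theorem 1 shows that neither gap requires a change to the statement.

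**Remark 2** The triangle also shows how demanding the threshold is. The hypotheses of Theorem 1 imply $(1-q)\sigma_G^2\le14\,\mathcal B$ (Appendix A.2). For fixed $\sigma_G>0$, the guarantee can therefore tend to zero only if $q\to1$.

The second theorem needs one more assumption.

**Assumption 4 (Strong Convexity)** *Every $F_i$ is $\mu$-strongly convex, with $\mu>0$.*

**Theorem 2** (Strongly Convex Functions). *Under Assumptions 1–4 and the random schedule, suppose that $\eta_c\le\frac1{20\max\{m,n\}LK}$ and $4(1-q)\sigma_G^2\le\mu K\eta_c-16L^2K^2\eta_c^2$. Then*

$$\mathbb E\|x_R-x^*\|^2\le e^{-\mu KR\eta_c}\|x_0-x^*\|^2+\frac{1-q}{2\mu}K\eta_c+\frac8\mu K\eta_c\sigma_G^2+\frac{2s}\mu\eta_c\sigma^2.$$

**Corollary 2** *If the hypotheses of Theorem 2 hold with $\eta_c=\log R/(\mu KR)$, the bound is $\widetilde{\mathcal O}(1/R)$.*

**Remark 3** This is the source's Theorem 2, with the denominator cleared in the condition on $q$. The random schedule is the one used in its proof.

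### 4.3 Adaptive FAST

The source also proposes tuning the snapshot probability from past training accuracy, and studies this variant empirically. Our model lets the kind of round depend on the past. Theorem 1 therefore applies to this variant whenever its hypotheses hold, with $q$ the expected fraction of snapshots.

## 5 Conclusion

The non-convex guarantee for FAST follows from one drift inequality and the law of cosines. Its threshold cannot be stated with maxima, as printed, but with means it gives the claimed bound with smaller constants. The strongly convex guarantee follows from the same drift inequality.

## A Proof of Theorems

### A.1 Lemma

For Theorem 1, let $r$ be uniform on $\{0,\dots,R-1\}$ and independent of the run. For Theorem 2, let $r$ be fixed. In both cases, round $r$ is a snapshot with probability $q$. Given the run and $r$, draw $i\in S_r$ and $k\in\{0,\dots,K-1\}$ uniformly and independently. Expectations include these draws. All second moments are finite, because the gradients grow at most linearly. Define

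$$g=\nabla F(x_r),\qquad u=\nabla F_i(x^i_{r,k}),\qquad \delta=L\|x^i_{r,k}-x_r\|_{\mathbb E},\qquad Q=\|g\|_{\mathbb E}^2+\sigma_G^2.$$

Let $v=U_r(S_r)/K$ be the average of $u$ over $(i,k)$, and let $e$ be the same average of the gradient noises. Given the past and $S_r$, these noises are martingale differences, so they are centered and orthogonal. Hence

$$x_{r+1}=x_r-\gamma(v+e),\qquad \mathbb E[e\mid x_r]=0,\qquad \|e\|_{\mathbb E}^2\le\mathbb E\frac{\sigma^2}{K|S_r|}=\tau^2.\tag{4}$$

**Lemma 1** *If $h\le1/8$, then $\|u\|_{\mathbb E}^2\le3Q+3\delta^2$ and $\delta^2\le h^2(4Q+2\sigma^2/K)$.*

**Proof:** Assumptions 1 and 3 give $\|u\|\le\|g\|+\sigma_G+L\|x^i_{r,k}-x_r\|$, which yields the first claim.

The vector $(x_r-x^i_{r,k})/\eta_c$ is a sum of $k$ gradients and $k$ orthogonal noises. By Cauchy–Schwarz and $\mathbb Ek\le K/2$,

$$\delta^2\le2L^2\eta_c^2\,\mathbb E\Big[k\sum_{j<K}\|\nabla F_i(x^i_{r,j})\|^2+k\sigma^2\Big]\le h^2\Big(\|u\|_{\mathbb E}^2+\frac{\sigma^2}K\Big).$$

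Insert the first claim and move $3h^2\delta^2\le\delta^2/4$ to the left. ∎

### A.2 Proof of Theorem 1

Let $w=U_r([M])/K$ in a snapshot, and $w=v$ otherwise. Let $\mathcal G$ record $r$, the kind of round, all $M$ local trajectories of that round, and the cohort if it is arbitrary. In a snapshot, $i$ is uniform on $[M]$ given $\mathcal G$. Thus $w=\mathbb E[u\mid\mathcal G]$, and $\mathbb E\langle g,v\rangle=\mathbb E\langle g,u\rangle=\mathbb E\langle g,w\rangle$. We bound the three terms in (3).

*The inner product.* Put $\Delta=F(x_0)-\mathbb EF(x_R)$. Since $r$ is uniform, $\mathbb E[F(x_r)-F(x_{r+1})]=\Delta/R$. Smoothness and (4) give

$$2\,\mathbb E\langle g,w\rangle\le\frac{2\Delta}{\gamma R}+h\|v+e\|_{\mathbb E}^2\le\frac{2\Delta}{\gamma R}+2h\|v\|_{\mathbb E}^2+2h\tau^2.\tag{5}$$

*The side $w-g$.* Write $w-g=\mathbb E[u-\nabla F_i(x_r)\mid\mathcal G]+\mathbb E[\nabla F_i(x_r)-g\mid\mathcal G]$. The first part has mean-square norm at most $\delta$, by Jensen's inequality. The second vanishes in a snapshot and has length at most $\sigma_G$ otherwise. So

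$$\|w-g\|_{\mathbb E}\le\delta+\sqrt{1-q}\,\sigma_G,\qquad\text{and hence}\qquad\|w-g\|_{\mathbb E}^2\le2\delta^2+2(1-q)\sigma_G^2.\tag{6}$$

*The side $w$.* By definition, $K^2\|w\|_{\mathbb E}^2=q\bar G_1+(1-q)\bar G_2$ and $K^2\|v\|_{\mathbb E}^2=q\bar G_3+(1-q)\bar G_2$. So (2) reads

$$\|w\|_{\mathbb E}^2\ge2h\|v\|_{\mathbb E}^2+2(1-q)\sigma_G^2.\tag{7}$$

Substituting (5)–(7) into (3) leaves

$$\|g\|_{\mathbb E}^2\le\frac{2\Delta}{\gamma R}+2h\tau^2+2\delta^2.$$

Since $h\le1/8$ and $h\le s/5$, Lemma 1 gives

$$2\delta^2\le\tfrac18\|g\|_{\mathbb E}^2+8h^2\sigma_G^2+h\tau^2.\tag{8}$$

Therefore

$$\tfrac78\|g\|_{\mathbb E}^2\le\frac{2\Delta}{\gamma R}+3h\tau^2+8h^2\sigma_G^2.$$

Here $\|g\|_{\mathbb E}^2=\frac1R\sum_{t<R}\mathbb E\|\nabla F(x_t)\|^2$ and $h\tau^2=sL\eta_c\sigma^2$. To include the last iterate, use the smoothness bound $\|\nabla F(x)\|^2\le2L(F(x)-F(x^*))$. As $L\le1/\gamma$, it gives

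$$\frac7{8R}\,\mathbb E\|\nabla F(x_R)\|^2\le\frac{2(\zeta-\Delta)}{\gamma R}.$$

Add the last two displays and multiply by $8/7$. ∎

**Proof of Remark 2:** Let $b=\sqrt{1-q}\,\sigma_G$. By (7) and (6), $\sqrt2\,b\le\|w\|_{\mathbb E}\le\|g\|_{\mathbb E}+\delta+b$. Theorem 1 and (8) then give

$$(\sqrt2-1)^2b^2\le2\|g\|_{\mathbb E}^2+2\delta^2\le\big(2+\tfrac18+\tfrac14\big)\mathcal B,$$

so $b^2\le14\,\mathcal B$. ∎

### A.3 Proof of Theorem 2

Put $y=x_r-x^*$, $z=x^i_{r,k}$ and $\rho_r=\|y\|_{\mathbb E}$. We first rederive the perturbed strong convexity inequality of Karimireddy et al. (2020), in the form we need:

$$\langle\nabla F_i(x^*),y\rangle+\frac\mu2\|y\|^2\le F_i(x_r)-F_i(x^*)\le\langle u,y\rangle+\frac L2\|z-x_r\|^2-\frac\mu2\|z-x^*\|^2.$$

The left inequality is strong convexity at $x^*$. The right one combines smoothness and strong convexity at $z$.

Given the past, $\nabla F_i(x^*)$ has mean zero in a snapshot and length at most $\sigma_G$ otherwise. Hence $\mathbb E\langle\nabla F_i(x^*),y\rangle\ge-(1-q)\sigma_G\rho_r$. Using $\|z-x^*\|^2\ge\frac12\|y\|^2-\|z-x_r\|^2$ and $\mu\le L$, we obtain

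$$\mathbb E\langle v,y\rangle=\mathbb E\langle u,y\rangle\ge\tfrac34\mu\rho_r^2-(1-q)\sigma_G\rho_r-\delta^2/L.$$

Expanding the square with (4) gives

$$\rho_{r+1}^2\le\big(1-\tfrac32\mu\gamma\big)\rho_r^2+2(1-q)\gamma\sigma_G\rho_r+\gamma^2\big(\|v+e\|_{\mathbb E}^2+2\delta^2/h\big).\tag{9}$$

We have $h\le s/20\le1/20$, so Lemma 1 gives $\delta^2/h\le Q/5+\tau^2/10$. By Young's inequality, $\|v\|_{\mathbb E}\le\|u\|_{\mathbb E}$ and Lemma 1,

$$\|v+e\|_{\mathbb E}^2\le\tfrac73\|u\|_{\mathbb E}^2+\tfrac74\tau^2\le7Q+7\delta^2+\tfrac74\tau^2.$$

Since $7h\le1/2$, the last bracket in (9) is at most $7Q+\frac74\tau^2+\frac52\delta^2/h\le8Q+2\tau^2$. Now use $Q\le L^2\rho_r^2+\sigma_G^2$ and $2\gamma\sigma_G\rho_r\le2\sigma_G^2\rho_r^2+\gamma^2/2$:

$$\rho_{r+1}^2\le\Big(1-\tfrac32\mu\gamma+2(1-q)\sigma_G^2+8h^2\Big)\rho_r^2+\gamma^2\Big(\frac{1-q}2+8\sigma_G^2+2\tau^2\Big).$$

By the condition on $q$, the first bracket is at most $1-\mu\gamma$. Iterate, using $(1-\mu\gamma)^R\le e^{-\mu\gamma R}$ and $\sum_{j\ge0}(1-\mu\gamma)^j=1/(\mu\gamma)$. ∎

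### A.4 Proof of Proposition 1

Take $M=m=2$, $n=K=1$, exact gradients, and

$$F_1(x)=\tfrac12(x-1)^2,\qquad F_2(x)=\tfrac12(x+1)^2.$$

Then $\nabla F(x)=x$, $L=\sigma_G=1$ and $\sigma=0$. Every arbitrary round selects client 1. With $\eta=\eta_c\le1/8$,

$$x_{r+1}=(1-\eta)x_r+\eta\,\mathbf 1\{r\in\mathcal T_a\}.$$

For the periodic schedule, take $q=1/2$ and $x_0=2$. For the random schedule, take $q=3/4$ and $x_0=1$. In both cases $s\ge5/8$, so the learning rate is admissible.

*The printed threshold is met.* All iterates lie in $[0,x_0]$. The first snapshot occurs at the point $x_0$: it is round $0$ in the periodic case, and arbitrary rounds fix the point $1$ in the random case. Thus $G_1=G_3=x_0^2$ and $G_2\le1$. It follows that $1\le N\le2$ and $D\ge N+\frac34x_0^2>0$, so

$$\frac ND\le\frac2{2+\frac34x_0^2}.$$

The right side is $2/5<1/2$ in the periodic case and $8/11<3/4$ in the random case.

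*The conclusion fails.* In the periodic case, $x_{2j+2}=(1-\eta)^2x_{2j}+\eta$. By induction the even iterates are at least $1/2$, so the odd ones are at least $7/16$. In the random case, $\mathbb Ex_{r+1}=(1-\eta)\mathbb Ex_r+\eta/4$, so $\mathbb Ex_r\ge1/4$. In both cases $\mathbb E\|\nabla F(x_r)\|^2\ge1/16$ for every $r$.

On the other hand, $\zeta\le2$ and $q\ge1/2$ give $\mathcal B\le8/(R\eta)+90\eta^2$. For $\eta=10^{-3}$ and $R=10^6$, this is less than $0.01$, contradicting (1). ∎
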